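\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Multilevel Regularized Newton Methods\\ with the Optimal Non-Convex Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On non-convex problems, the regularized multilevel method of Tsipinakis and Parpas replaces the reduced Hessian by a positive semi-definite matrix. Its complexity bound is then of order $\eps^{-2}$ as soon as negative curvature is present. We show that the order $\eps^{-3/2}$ of the Cubic Newton method is attained when the negative eigenvalues are replaced by their absolute values, or by zero. In particular, the plain iteration $x^+=x-(|\nabla^2f(x)|+\sqrt{L\|\nabla f(x)\|}\,I)^{-1}\nabla f(x)$ has this complexity. Our multilevel algorithm admits arbitrary restriction operators and uses no trial steps, function values or cubic sub-problems. With level-selection parameter $\mu$, it needs $\mathcal O((\mu\eps)^{-3/2})$ iterations, which is optimal in both $\mu$ and $\eps$ among deterministic methods that give priority to the coarse level. On convex problems it converges at the rate $\mathcal O(\mu^{-3}k^{-2})$, with no dependence on the norm of the Hessian. A variant has the same guarantees with one linear system per iteration and no eigenvalue computation.
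\end{abstract}

\noindent\textbf{Key words.} Multilevel methods, gradient regularization, modified Newton methods, worst-case complexity

\noindent\textbf{MSC codes.} 90C26, 90C25, 65K05

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
f^*=\inf_{x\in\R^N}f(x),
\end{equation}
where $f$ is bounded below and its Hessian is $L$-Lipschitz. Write $\Delta=f(x_0)-f^*$. The Cubic Newton method \cite{NP} finds a point with gradient norm at most $\eps$ in $\mathcal O(\sqrt L\Delta\eps^{-3/2})$ iterations, and this is optimal \cite{CDHS}. For convex $f$, its $\mathcal O(k^{-2})$ rate can be obtained without the cubic sub-problem, by adding a multiple of $\sqrt{L\|\nabla f(x)\|}$ to the diagonal of the Hessian \cite{DN,Mish}. Tsipinakis and Parpas \cite{TP} combined this explicit step with the multilevel approach, in which the linear system is formed in a coarse space of dimension $n<N$.

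Without convexity the Hessian is first made positive semi-definite. The analysis in \cite{TP} treats this change as an error, and the error puts a term of order $\eps^{-2}$ into the bound. \emph{Our aim is to remove that term, together with the trial step on which the choice of level depends.}

A single modified Newton step may decrease $f$ very little and still leave a large gradient, so the usual step-by-step argument fails. We show that such a step places the new gradient close to the negative eigenspace of the Hessian. From there the gradient grows geometrically until a step gives a large decrease, and that decrease pays for all the steps before it.

\subsection{The Regularized Multilevel Method and other Related Work}
Let $R_k\in\R^{n\times N}$ be a restriction operator and $P_k=R_k^T$ the prolongation. We normalize $\|R_k\|\le1$; operators of norm at most $\omega$ are covered by dividing both $R_k$ and the parameter $\mu$ below by $\omega$. The method of \cite{TP} computes
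\begin{equation}\label{eq:TPstep}
x_{k+1}=x_k-P_k(B_k+\alpha_kI)^{-1}R_k\nabla f(x_k),\qquad
\alpha_k=s+\sqrt{L\|R_k\nabla f(x_k)\|/2},
\end{equation}
where $B_k\succeq0$ and $\|B_k-R_k\nabla^2f(x_k)P_k\|\le s$. Given $\mu\in(0,1]$, call an operator $R$ \emph{eligible} at $x$ if
\begin{equation}\label{eq:eligible}
\|R\nabla f(x)\|\ge\mu\|\nabla f(x)\|.
\end{equation}
The classical rule \cite{GST} tests eligibility at $x_k$. In \cite{TP} it is required at $x_{k+1}$ as well. If that test fails, the step is discarded and recomputed on the fine level, $R_k=I_N$. The main results of \cite{TP} are the iteration bound
\begin{equation}\label{eq:TPbound}
\mathcal O\Big(\frac{\sqrt L\,\Delta}{\mu^2\eps^{3/2}}+\frac{s\,\Delta}{\mu^2\eps^2}+\log\frac{\|\nabla f(x_0)\|}{\eps}\Big)
\end{equation}
and, for convex $f$ with sublevel set of radius $D$, the rate $\mathcal O(LD^3\mu^{-4}\log^2(2/\mu)\,k^{-2})$. Since $B_k\succeq0$, the number $s$ is at least the modulus of every negative eigenvalue of the reduced Hessians.

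For convex problems, Tsipinakis and Voigt \cite{TV} recently removed the trial step. They obtain the factor $\mu^{-3}$ when every step uses one fixed coarse operator. When coarse and fine steps alternate, the constant in their proof contains the fourth power of $1+\bar H\sqrt{2/(L\eps_0)}$, where $\bar H$ bounds the Hessian and $\eps_0$ is a threshold below which coarse steps are forbidden. With several operators they require either nestedness or a lower bound on the frequency of fine steps. For non-convex problems, Calandra et al.\ \cite{CGRV} reach the order $\eps^{-3/2}$ on a fixed hierarchy by minimizing cubic models and testing each step with function values.

On a single level, quadratic regularization is known to give the order $\eps^{-3/2}$, in some cases up to a logarithm, when it is combined with steps along directions of negative curvature \cite{GJT,ROW,Zhou}. Doikov, Stich and Jaggi \cite{DSJ} remove the negative spectrum from the bound for preconditioners built from positive eigenvalues, using a rule of cubic type for $\alpha_k$. Taking absolute values of the eigenvalues goes back to Greenstadt \cite{Green} and is now called saddle-free Newton \cite{Dauphin}. Paternain, Mokhtari and Ribeiro \cite{PMR} showed that it expands the unstable components geometrically near a non-degenerate saddle. Lemma~\ref{lem:growth} is a global form of that mechanism, with no assumption on the eigenvalues. The preprint \cite{RSFN} combines saddle-free and regularized Newton steps. We know of no $\eps^{-3/2}$ bound for such an iteration, although we could consult only part of \cite{RSFN}.

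\subsection{Contributions}
\begin{enumerate}
\item We replace \eqref{eq:TPbound} by
\[
\mathcal O\Big(\frac{\sqrt L\,\Delta}{(\mu\eps)^{3/2}}+\frac{\sigma\,\Delta}{(\mu\eps)^2}+\log\frac{\|\nabla f(x_0)\|}{\eps}\Big)
\]
(Theorem~\ref{thm:main}). The new error $\sigma$ is at most $2s$ for every choice of $B_k$, and it is \emph{zero} for the absolute value and for the positive part of the reduced Hessian. The operators are arbitrary, no step is discarded, and the bound on the number of fine steps does not involve $\mu$.
\item On any fixed level, the same order holds for the unit step \eqref{eq:TPstep} itself, with $\alpha_k=\sigma+\sqrt{L\|R\nabla f(x_k)\|}$ (Theorem~\ref{thm:fixed}).
\item For convex, and more generally gradient dominated, functions we prove the rate $\mathcal O(LD^3\mu^{-3}k^{-2})$, up to an exponentially decaying term (Theorem~\ref{thm:convex}). No Hessian bound, threshold or nestedness is needed.
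\item We give a variant that needs no eigenvalue decomposition (Lemma~\ref{lem:indef}) and a high-probability bound for random operators (Theorem~\ref{thm:random}).
\item We prove a matching lower bound in $\mu$ and $\eps$ for the non-convex case. We also show that \eqref{eq:TPstep} really can take $\eps^{-2}$ iterations, and that neither of our two restrictions on changing levels can simply be dropped.
\end{enumerate}
Section~\ref{sec:alg} states the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:impl} treats implementation and random operators. Section~\ref{sec:lower} contains the lower bounds.

\section{Regularized Multilevel Algorithms}\label{sec:alg}
We measure the quality of $B_k$ by its distance to a set of modified Hessians.

\begin{definition}\label{def:mod}
Let $H=U\operatorname{diag}(\lambda_i)U^T$ with $U$ orthogonal. A \emph{modification} of $H$ is a matrix $B^\circ=U\operatorname{diag}(\phi_i)U^T$ with $\max\{\lambda_i,0\}\le\phi_i\le|\lambda_i|$ for all $i$. A symmetric matrix $B$ is \emph{$\sigma$-admissible} for $H$ if $B\succeq0$ and $\|B-B^\circ\|\le\sigma$ for some modification $B^\circ$.
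\end{definition}

The absolute value $|H|$ and the positive part $H_+$ are $0$-admissible. If $B\succeq0$ and $\|B-H\|\le s$, then $H\succeq-sI$. Hence $\|H-H_+\|\le s$, and $B$ is $2s$-admissible.

\paragraph{Steps.} Fix $\sigma\ge0$ and put $\alpha(\gamma)=\sigma+\sqrt{L\gamma}$. Given a point $x$, an operator $R$ and a parameter $\gamma>0$, let
\[
b=R\nabla f(x),\qquad H=R\nabla^2f(x)P,\qquad \alpha=\alpha(\gamma),
\]
and let $B$ be $\sigma$-admissible for $H$. The step is
\begin{equation}\label{eq:step}
u=-(B+\alpha I)^{-1}b,\qquad d=\frac{u}{\max\{1,\alpha\|u\|/\gamma\}},\qquad x^+=x+Pd.
\end{equation}
It is \emph{undamped} if $d=u$. This is always the case for $\gamma=\|b\|$, because $\|u\|\le\|b\|/\alpha$. The step is \emph{short} if $\alpha\|d\|\le\gamma/32$, and \emph{long} otherwise. Short steps are undamped.

\paragraph{Visits.} A \emph{visit} is a sequence of steps with the same operator $R$. The first step uses a given \emph{opening value} of $\gamma$. The visit ends after a step that is long or that satisfies $\|R\nabla f(x^+)\|<\gamma/2$. Otherwise it continues from $x^+$ with $\gamma=\|R\nabla f(x^+)\|$. Thus only the first step of a visit can be damped.

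Let $g_k=\|\nabla f(x_k)\|$ and $g_k^*=\min_{i\le k}g_i$. A visit is
\begin{itemize}
\item \emph{productive} if its last step is long;
\item \emph{contracting} if it is not productive and reduces $g^*$ by a factor of at least two;
\item \emph{idle} in the remaining case.
\end{itemize}

\begin{algorithm}[ht]
\caption{Regularized multilevel algorithm without trial steps}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $x_0\in\R^N$, $\mu\in(0,1]$, an integer $q\ge1$, $L>0$, $\sigma\ge0$. Set $k=0$.
\WHILE{$g_k^*>0$}
\STATE Select any coarse operator $R$, or the fine level $R=I_N$. If the last $q$ visits were all idle, select the fine level.
\STATE Set $\gamma_k=\mu g_k^*$ on a coarse level and $\gamma_k=g_k^*$ on the fine level.
\REPEAT
\STATE Compute $x_{k+1}$ from $(x_k,R,\gamma_k)$ by \eqref{eq:step}.
\STATE Set $\gamma_{k+1}=\|R\nabla f(x_{k+1})\|$ and $k\leftarrow k+1$.
\UNTIL{the last step was long or $\gamma_k<\gamma_{k-1}/2$}
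\ENDWHILE
\end{algorithmic}
\end{algorithm}

Each pass of the outer loop of Algorithm~\ref{alg:main} is one visit, and each step counts as one iteration. The default is $q=1$. The choice of level is restricted in two ways: the operator is held during a visit, and $q$ idle visits in a row force a fine one. Remark~\ref{rem:levels} relates the second restriction to the test \eqref{eq:eligible}.

\section{Convergence Analysis}\label{sec:analysis}
Norms are Euclidean for vectors and spectral for matrices. For a symmetric $H$ and an interval $J$, we write $\Pi_J(H)$ for the orthogonal projector onto the eigenvectors with eigenvalues in $J$. For a step \eqref{eq:step} we set $b^+=R\nabla f(x^+)$ and $H^+=R\nabla^2f(x^+)P$, with the operator $R$ of that step.

\subsection{Main inequalities and assumptions}
The following assumptions hold throughout Sections~\ref{sec:analysis} and~\ref{sec:impl}.

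\begin{assumption}\label{ass:f}
We have $f^*>-\infty$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\R^N$.
\end{assumption}

\begin{assumption}\label{ass:R}
Every operator satisfies $\|R\|\le1$ and $P=R^T$. Every matrix $B$ in \eqref{eq:step} is $\sigma$-admissible for the reduced Hessian of its step.
\end{assumption}

The function $y\mapsto f(x+Py)$ then has an $L$-Lipschitz Hessian. So for any $d$ and $x^+=x+Pd$,
\begin{gather}
f(x^+)-f(x)\le\langle b,d\rangle+\tfrac12\langle Hd,d\rangle+\tfrac L6\|d\|^3,\label{eq:taylor0}\\
\|b^+-b-Hd\|\le\tfrac L2\|d\|^2,\qquad\|H^+-H\|\le L\|d\|.\label{eq:taylor1}
\end{gather}
Let $M=B+\alpha I$, and let $B^\circ$ be a modification within distance $\sigma$ of $B$. Since $\sigma\le\alpha$ and $B^\circ\succeq H$,
\begin{equation}\label{eq:M}
M\succeq\alpha I,\qquad M\succeq H,\qquad\|M-B^\circ\|\le2\alpha.
\end{equation}
Since $L\gamma\le\alpha^2$, every step \eqref{eq:step} satisfies
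\begin{equation}\label{eq:dbound}
\alpha\|d\|\le\gamma,\qquad L\|d\|\le\alpha.
\end{equation}
Progress will be measured by the function
\begin{equation}\label{eq:p}
p(\gamma)=\frac{\gamma^2}{3072\,\alpha(\gamma)},\qquad\text{which satisfies}\quad t^{3/2}p(\gamma)\le p(t\gamma)\le t^2p(\gamma)\quad(t\ge1).
\end{equation}
We have not optimized the numerical constants.

\begin{lemma}\label{lem:basic}
Every step satisfies $f(x)-f(x^+)\ge\alpha\|d\|^2/3$. In particular, a long step decreases $f$ by at least $p(\gamma)$. An undamped step also satisfies
\begin{equation}\label{eq:w}
\|b^+-w\|\le\tfrac52\alpha\|d\|,\qquad w:=(H-B^\circ)d\in\operatorname{range}\Pi_{(-\infty,0)}(H).
\end{equation}
\end{lemma}

\begin{proof}
Write $d=tu$ with $t\in(0,1]$. Then $\langle b,d\rangle=-t^{-1}\langle Md,d\rangle\le-\langle Md,d\rangle$. By \eqref{eq:taylor0}, \eqref{eq:M} and \eqref{eq:dbound},
\[
f(x^+)-f(x)\le-\tfrac12\langle Md,d\rangle+\tfrac\alpha6\|d\|^2\le-\tfrac\alpha3\|d\|^2.
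\]
A long step has $\|d\|>\gamma/(32\alpha)$, which gives the decrease $p(\gamma)$.

For an undamped step $b=-Md$, so
\[
b^+-w=(b^+-b-Hd)+(B^\circ-M)d.
\]
The two terms have norms at most $\alpha\|d\|/2$ and $2\alpha\|d\|$. Finally, $B^\circ$ and $H$ share an eigenbasis and agree on the eigenvectors with $\lambda_i\ge0$. Hence $w$ lies in the stated range.
\end{proof}

Bounding $\|w\|$ by a multiple of $s\|d\|$ would bring back the term $s\eps^{-2}$. We use the direction of $w$ instead.

\begin{definition}\label{def:flat}
A point $x$ is \emph{flat} for $R$ if $b\ne0$ and $\|\Pi_{(\alpha(\|b\|),\infty)}(H)\,b\|\le\frac12\|b\|$.
\end{definition}

At a flat point, most of the reduced gradient lies in directions of small or negative curvature. The next lemma shows that a step which is small compared with the new gradient ends at such a point.

\begin{lemma}\label{lem:flat}
If an undamped step satisfies $b^+\ne0$ and $\alpha\|d\|\le\|b^+\|/16$, then $x^+$ is flat.
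\end{lemma}

\begin{proof}
Let $a=\alpha(\|b^+\|)$, $\Pi=\Pi_{(-\infty,0)}(H)$ and $\Pi'=\Pi_{(a,\infty)}(H^+)$. By \eqref{eq:taylor1} and \eqref{eq:dbound},
\[
\|H^+-H\|^2\le(L\|d\|)^2\le L\alpha\|d\|\le L\|b^+\|/16\le a^2/16.
\]
We claim that $\theta:=\|\Pi'\Pi\|\le1/4$. This is the Davis--Kahan inequality \cite{DK}, and we include the short argument. If $\theta>0$, a leading singular pair consists of unit vectors $v\in\operatorname{range}\Pi$ and $v'\in\operatorname{range}\Pi'$ with $\Pi'v=\theta v'$ and $\Pi v'=\theta v$. Therefore
\[
\frac a4\ge\langle v',(H^+-H)v\rangle=\langle H^+v',\Pi'v\rangle-\langle\Pi v',Hv\rangle
=\theta\langle H^+v',v'\rangle-\theta\langle v,Hv\rangle\ge\theta a.
\]
By \eqref{eq:w}, $\|b^+-w\|\le\frac5{32}\|b^+\|$, and so $\|w\|\le\frac{37}{32}\|b^+\|$. As $w=\Pi w$,
\[
\|\Pi'b^+\|\le\tfrac14\|w\|+\|b^+-w\|\le\tfrac{57}{128}\|b^+\|<\tfrac12\|b^+\|.\qedhere
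\]
\end{proof}

\begin{lemma}\label{lem:growth}
Let $x$ be flat, $\gamma=\|b\|$ and $\alpha=\alpha(\gamma)$. Then $f(x)-f^*\ge\gamma^2/(4\alpha)$. If the step from $x$ with this $\gamma$ is short, then $\|b^+\|\ge\sqrt2\,\|b\|$ and $x^+$ is flat.
\end{lemma}

\begin{proof}
Let $\Pi_-=\Pi_{(-\infty,0)}(H)$, $\Pi_0=\Pi_{[0,\alpha]}(H)$ and $v=(\Pi_-+\Pi_0)b$. Flatness gives $\|v\|\ge\frac{\sqrt3}2\gamma$. Also $\langle b,v\rangle=\|v\|^2$ and $\langle Hv,v\rangle\le\alpha\|v\|^2$. Apply \eqref{eq:taylor0} to the displacement $-\frac{\gamma}{2\alpha}\frac{v}{\|v\|}$ and use $L\gamma\le\alpha^2$:
\[
f^*-f(x)\le\Big(-\frac{\sqrt3}4+\frac18+\frac1{48}\Big)\frac{\gamma^2}\alpha\le-\frac{\gamma^2}{4\alpha}.
\]

Now let the step be short. From $b=-Md$ we get
\[
v=-\Pi_-B^\circ d-\Pi_0B^\circ d-(\Pi_-+\Pi_0)(M-B^\circ)d.
\]
The second term equals $-\Pi_0Hd$ and has norm at most $\alpha\|d\|$. The third has norm at most $2\alpha\|d\|$. Hence
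\[
\|\Pi_-B^\circ d\|\ge\tfrac{\sqrt3}2\gamma-3\alpha\|d\|.
\]
For $\lambda_i<0$ we have $|\lambda_i-\phi_i|=|\lambda_i|+\phi_i\ge2\phi_i$, so $\|w\|\ge2\|\Pi_-B^\circ d\|$. Together with \eqref{eq:w} this yields
\[
\|b^+\|\ge\sqrt3\,\gamma-\tfrac{17}2\alpha\|d\|\ge\big(\sqrt3-\tfrac{17}{64}\big)\gamma\ge\sqrt2\,\gamma.
\]
In particular $\alpha\|d\|\le\|b^+\|/16$, and $x^+$ is flat by Lemma~\ref{lem:flat}.
\end{proof}

These lemmas give a sufficient decrease on average over a visit.

\begin{lemma}\label{lem:visit}
A visit with opening value $\gamma>0$ has finitely many steps, and none of them increases $f$. Moreover:
\begin{enumerate}
\item[(a)] if it is productive and has $j$ steps, it decreases $f$ by at least $j\,p(\gamma)/8$;
\item[(b)] otherwise it has exactly one step, and $\|R\nabla f(x^+)\|<\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:basic}. If the first step is long, (a) holds with $j=1$. If it is short and $\|b^+\|<\gamma/2$, we are in case (b).

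In the remaining case $\alpha\|d\|\le\gamma/32\le\|b^+\|/16$, so the first step ends at a flat point by Lemma~\ref{lem:flat}. By Lemma~\ref{lem:growth}, each further short step multiplies the norm of the reduced gradient by at least $\sqrt2$ and ends at a flat point. Such a step does not end the visit. There are only finitely many of them, since $\|b\|^2/\alpha(\|b\|)\le4(f(x)-f^*)$ at flat points and the left side tends to infinity with $\|b\|$.

The visit therefore ends with a long step, say the $j$th, where $j\ge2$. The parameter of that step is at least $2^{(j-2)/2}\gamma/2$. By Lemma~\ref{lem:basic} and \eqref{eq:p}, it decreases $f$ by at least
\[
2^{3(j-2)/4}\,p(\gamma/2)\ge\Big(1+\frac{j-2}2\Big)\frac{p(\gamma)}4=\frac{j\,p(\gamma)}8,
\]
where we used $\frac34\ln2>\frac12$.
\end{proof}

\begin{remark}\label{rem:levels}
By (b), a fine visit is never idle. An idle visit from $x_k$ satisfies
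\begin{equation}\label{eq:idle}
\|R\nabla f(x_{k+1})\|<\mu g_k^*/2<\mu\|\nabla f(x_{k+1})\|.
\end{equation}
So the fine level is forced only after a step that violates the second test of \cite{TP}, and that step is kept.

Now suppose that there are $\ell$ coarse operators, nested in the sense that $\|R^{(1)}v\|\le\dots\le\|R^{(\ell)}v\|$ for all $v$. Let each visit use the coarsest eligible one, or the fine level if none is eligible, as in \cite{TV}. By \eqref{eq:idle}, an idle visit is followed by a visit to a strictly finer level. The restriction with $q=\ell$ then holds automatically. This includes the two-level method with $q=1$.
\end{remark}

\subsection{The Non-Convex Case}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:R} hold and $0<\eps<g_0$. Define
\[
T(\mu)=24576\,\Delta\Big(\frac{\sqrt L}{(\mu\eps)^{3/2}}+\frac{\sigma}{(\mu\eps)^2}\Big)+\Big\lceil\log_2\frac{g_0}\eps\Big\rceil.
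\]
For every choice of operators in Algorithm~\ref{alg:main}, the first index $K$ with $\|\nabla f(x_K)\|\le\eps$ satisfies
\[
K\le(q+1)\,T(\mu)+q.
\]
At most $T(1)$ of these $K$ iterations are on the fine level.
\end{theorem}

\begin{proof}
Consider the visits opened at an index $k<K$, each run to its end. They contain the first $K$ steps, and each opens with $g_k^*>\eps$.

Their opening values exceed $\mu\eps$, and $f$ decreases by at most $\Delta$ in total. By Lemma~\ref{lem:visit}(a), the productive visits contain at most $8\Delta/p(\mu\eps)$ steps. This is the first term of $T(\mu)$. A contracting visit has one step and halves $g^*$, so there are at most $\lceil\log_2(g_0/\eps)\rceil$ of them. Thus the visits that are not idle contain at most $T(\mu)$ steps.

The idle visits have one step each. They form at most $T(\mu)+1$ runs, each of length at most $q$. This proves the bound on $K$.

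Fine visits are never idle and have opening values above $\eps$. The same count therefore bounds their steps by $T(1)$.
\end{proof}

Take $q=1$. As $\sigma\le2s$, the bound is never worse than \eqref{eq:TPbound} by more than a numerical factor, and its first term is smaller by the factor $\sqrt\mu$. For $B=|H|$, which is the first choice proposed in \cite{TP}, the term of order $\eps^{-2}$ is absent.

The opening value $\mu g_k^*$ and the damping are there because a coarse step can greatly increase the gradient outside the coarse space. When the level is fixed, neither is needed.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{ass:f} and~\ref{ass:R} hold. Fix $R$, write $b_k=R\nabla f(x_k)$, and let
\begin{equation}\label{eq:plain}
x_{k+1}=x_k-P\Big(B_k+\big(\sigma+\sqrt{L\|b_k\|}\big)I\Big)^{-1}b_k.
\end{equation}
For $0<\eps<\|b_0\|$, the first index $K$ with $\|b_K\|\le\eps$ satisfies
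\[
K\le\frac{13\Delta}{p(\eps)}+1+\log_2\frac{\|b_0\|}\eps.
\]
In particular, $x_{k+1}=x_k-(|\nabla^2f(x_k)|+\sqrt{Lg_k}\,I)^{-1}\nabla f(x_k)$ reaches $g_k\le\eps$ within $\mathcal O(\sqrt L\Delta\eps^{-3/2})+1+\log_2(g_0/\eps)$ iterations.
\end{theorem}

\begin{proof}
The sequence \eqref{eq:plain} is a concatenation of visits with opening values $\|b_k\|$, and all its steps are undamped. The productive visits opened before $K$ contain at most $8\Delta/p(\eps)$ steps. By Lemma~\ref{lem:visit}(b), every other step with index below $K$ is short and halves $\|b_k\|$. Split these steps into maximal runs of consecutive indices. A run that starts at $k$ has length at most $1+\log_2(\|b_k\|/\eps)$. This accounts for a run starting at $k=0$.

Let a run start at $k>0$. Then step $k-1$ ends a productive visit, so it is long. Step $k$ is short and halves the reduced gradient, so $x_k$ is not flat by Lemma~\ref{lem:growth}. Lemma~\ref{lem:flat} and \eqref{eq:dbound}, applied to step $k-1$, give
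\[
\|b_k\|<16\,\alpha(\|b_{k-1}\|)\,\|d_{k-1}\|\le16\|b_{k-1}\|.
\]
With $t=\|b_{k-1}\|/\eps>1$, the length of the run is at most
\[
5+\log_2t\le5t^{3/2}\le\frac{5\,p(\|b_{k-1}\|)}{p(\eps)}\le\frac{5\,(f(x_{k-1})-f(x_k))}{p(\eps)}.
\]
These bounds sum to at most $5\Delta/p(\eps)$.
\end{proof}

\subsection{The Convex Case}
Convexity enters only through the inequality
\begin{equation}\label{eq:dom}
f(x)-f^*\le D\|\nabla f(x)\|\qquad\text{whenever }f(x)\le f(x_0).
\end{equation}
It holds if $f$ is convex, or star-convex about a minimizer $x^*$, and the initial sublevel set lies within distance $D$ of $x^*$.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:f} and~\ref{ass:R} and inequality \eqref{eq:dom} hold, and let $0<\eps<Dg_0$. Define
\[
T'(\mu)=168960\Big(\sqrt{\frac{LD^3}{\mu^3\eps}}+\frac{\sigma D^2}{\mu^2\eps}\Big)+\Big\lceil\log_2\frac{Dg_0}\eps\Big\rceil.
\]
For every choice of operators, Algorithm~\ref{alg:main} reaches $f(x_k)-f^*\le\eps$ within $(q+1)T'(\mu)+q$ iterations, of which at most $T'(1)$ are on the fine level.
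\end{theorem}

\begin{proof}
Monotonicity and \eqref{eq:dom} give $f(x_k)-f^*\le Dg_k^*$. It is therefore enough to bound the first index $K$ with $g_K\le\eps/D$.

Put a visit opened at $k<K$ in group $j\ge0$ if $2^j\eps<Dg_k^*\le2^{j+1}\eps$. When the first visit of group $j$ opens, $f-f^*\le2^{j+1}\eps$. By Lemma~\ref{lem:visit}(a) and \eqref{eq:p}, the productive visits of this group contain at most
\[
\frac{8\cdot2^{j+1}\eps}{p(2^j\mu\eps/D)}\le\frac{16\cdot2^{-j/2}\,\eps}{p(\mu\eps/D)}
\]
steps. The sum over $j$ is at most $55\eps/p(\mu\eps/D)$, which is the first term of $T'(\mu)$. For the productive fine visits the same estimate holds with $\mu$ replaced by $1$. Contracting and idle visits are counted as in Theorem~\ref{thm:main}.
\end{proof}

For $\sigma=0$ and $q=1$, solving for $\eps$ gives
\[
f(x_k)-f^*=\mathcal O\Big(\frac{LD^3}{\mu^3k^2}+Dg_0\,2^{-k/4}\Big)\qquad\text{for all }k\ge1,
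\]
with a numerical constant. The leading term is smaller than that of \cite{TP} by a factor of order $\mu^{-1}\log^2(2/\mu)$, and it is free of the quantities $\bar H$ and $\eps_0$ in \cite{TV}. If $f$ is convex and $B=H$, then $w=0$ in \eqref{eq:w}. A short step then gives $\|b^+\|<\gamma/2$, so every visit has one step and the operator may change at every iteration.

\section{Implementation and Analysis with Random Operators}\label{sec:impl}
We first list the values of $\sigma$ for some choices of $B$.
\begin{enumerate}
\item For $B=|H|$ or $B=H_+$ we have $\sigma=0$.
\item If $B$ keeps only the $r$ largest eigenvalues of $H_+$, any upper bound on $\max\{\lambda_{r+1}(H),0\}$ serves as $\sigma$, where $\lambda_1\ge\lambda_2\ge\cdots$. The negative eigenvalues play no role.
\item The shift $B=H+|\lambda_{\min}(H)|I$ also changes the non-negative eigenvalues, and in general has $\sigma>0$. Proposition~\ref{prop:slow} shows that the resulting loss is real.
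\end{enumerate}
The proofs use $M=B+\alpha I$ only through \eqref{eq:M}. They therefore also hold, with $\sigma=0$, for $M=(H^2+\alpha^2I)^{1/2}$ and for the matrix obtained from $H$ by raising every eigenvalue below $\alpha$ to $\alpha$.

\subsection{A Variant with One Linear System}
If an indefinite system is acceptable, the eigenvalue decomposition can be avoided. The idea of using the output of a linear solver as a direction of negative curvature is familiar from Newton-CG methods \cite{ROW}.

Let $\sigma=0$. For an opening value $\gamma$, put $\alpha=\sqrt{L\gamma}$ and $\rho=\gamma/(4\alpha)$. Factor $H+\alpha I$. If it is non-singular, let $u=-(H+\alpha I)^{-1}b$, and otherwise let $u\ne0$ be a vector in its kernel. The visit consists of the single step $x^+=x+Pd$, chosen as follows.
\begin{enumerate}
\item[(i)] If $H+\alpha I$ is non-singular, $\|u\|\le\rho$ and $\langle b,u\rangle\le0$, take $d=u$.
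\item[(ii)] Otherwise take $d=\pm\rho u/\|u\|$ with $\langle b,d\rangle\le0$.
\end{enumerate}
Call the visit productive exactly in case (ii).

\begin{lemma}\label{lem:indef}
These visits satisfy the conclusions of Lemma~\ref{lem:visit}. Consequently, Remark~\ref{rem:levels} and Theorems~\ref{thm:main} and~\ref{thm:convex} hold for them with $\sigma=0$.
\end{lemma}

\begin{proof}
In the non-singular case write $d=tu$. Then $t=1$ in case (i). In case (ii), either $\|u\|>\rho$ and $|t|<1$, or $\langle b,u\rangle>0$ and $t<0$. In the singular case put $t=0$. In all cases $t\le1$, $\langle b,d\rangle\le0$ and $\langle(H+\alpha I)d,d\rangle=-t\langle b,d\rangle$. Since $L\|d\|\le L\rho=\alpha/4$, inequality \eqref{eq:taylor0} gives
\[
f(x^+)-f(x)\le\Big(1-\frac t2\Big)\langle b,d\rangle-\frac\alpha2\|d\|^2+\frac\alpha{24}\|d\|^2\le-\frac{11}{24}\alpha\|d\|^2.
\]
In case (ii) the decrease is at least $11\gamma^2/(384\alpha)\ge p(\gamma)$. In case (i) we have $b+Hd=-\alpha d$, so \eqref{eq:taylor1} gives $\|b^+\|\le\frac98\alpha\rho<\gamma/2$. The remark and the two theorems use no property of visits beyond Lemma~\ref{lem:visit}.
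\end{proof}

For nested operators, this variant attains the non-convex order $\eps^{-3/2}$ with one linear system per iteration and with the level chosen by the classical test alone.

\subsection{Convergence Analysis with Random Operators}
We now draw a random coarse operator for each visit and never use the fine level. The next assumption is the conditional form, for our step, of the second half of the assumption made in \cite{TP}. It is a real restriction, because $x_{k+1}$ depends on $R$.

\begin{assumption}\label{ass:random}
There is $\delta\in(0,1]$ such that, conditionally on the past, the operator drawn for a visit opened at $x_k$ is eligible at $x_{k+1}$ with probability at least $\delta$.
\end{assumption}

\begin{theorem}\label{thm:random}
Let Assumptions~\ref{ass:f}--\ref{ass:random} hold and $\beta\in(0,1)$. Let $T=T(\mu)$ be as in Theorem~\ref{thm:main}, and set $m=\lceil\delta^{-1}\max\{2T,\,8\ln(1/\beta)\}\rceil$. With probability at least $1-\beta$, the method reaches $\|\nabla f(x_k)\|\le\eps$ within $T+m$ iterations. Under \eqref{eq:dom}, the same holds for $f(x_k)-f^*\le\eps$ with $T=T'(\mu)$.
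\end{theorem}

\begin{proof}
Let $K$ be as in the proof of Theorem~\ref{thm:main} or Theorem~\ref{thm:convex}. On every sample path, the non-idle visits opened before $K$ contain at most $T$ steps. By \eqref{eq:idle}, each visit is non-idle with conditional probability at least $\delta$. If the method stops at a stationary point, we count all later visits as non-idle.

The number $S$ of non-idle visits among the first $m$ thus stochastically dominates a binomial variable with parameters $m$ and $\delta$. Since $T\le m\delta/2$, Chernoff's inequality gives $\Pr(S\le T)\le e^{-m\delta/8}\le\beta$. If $S>T$, fewer than $m$ visits are opened before $K$. Idle visits have one step each, so $K\le T+m$.
\end{proof}

Counting successful draws in this way is standard \cite{CS}. The corresponding bounds in \cite{TP} hold with probability $\delta^K$ after $K$ iterations.

\section{Lower Bounds}\label{sec:lower}
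We use the following result of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. There is a numerical $c>0$ such that, for all $L,\Delta,\eps>0$ and every deterministic algorithm with access to all derivatives, there is a smooth function $h$ on some $\R^n$ with these properties. Its Hessian is $L$-Lipschitz, $h(0)-\inf h\le\Delta$, and the algorithm needs at least $c\sqrt L\Delta\eps^{-3/2}$ queries to reach $\|\nabla h\|\le\eps$.

A two-level method \emph{gives priority to the coarse level} if it queries $f$ and its derivatives only at its iterates, and moves in $\operatorname{range}P$ until the first iterate at which $R$ is not eligible. Algorithm~\ref{alg:main} with the selection rule of Remark~\ref{rem:levels} is such a method.

\begin{proposition}\label{prop:opt}
Let $\mu\le1/2$ and $L,\Delta,\eps>0$. For every deterministic method that gives priority to the coarse level, there is an instance with $L$-Lipschitz Hessian, $f(0)-f^*\le\Delta$ and $\|R\|=1$ on which the method, started at $0$, needs $\Omega(\sqrt L\Delta(\mu\eps)^{-3/2})$ queries to reach $\|\nabla f\|\le\eps$.
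\end{proposition}

\begin{proof}
For $h$ on $\R^n$, let $f(y,z)=h(y)+2\eps z+2\eps^2z^2/\Delta$ and $R=[\,I_n\ \ 0\,]$. The $y$-components of the iterates define a deterministic algorithm for $h$. Choose the hard function $h$ for this algorithm with parameters $(L,\Delta/2,4\mu\eps)$. The terms in $z$ have minimum $-\Delta/2$, so $f(0)-f^*\le\Delta$.

If $z=0$ and $\|\nabla h(y)\|>4\mu\eps$, then $(1-\mu^2)\|\nabla h(y)\|^2\ge4\mu^2\eps^2$, which means that $R$ is eligible. Hence $z$ remains zero, and $\|\nabla f\|\ge2\eps$, until an iterate with $\|\nabla h(y)\|\le4\mu\eps$ has been found.
\end{proof}

The next result shows that the order $\eps^{-2}$ in \eqref{eq:TPbound} is attained by \eqref{eq:TPstep}. Removing $s$ from $\alpha_k$ does not help if the operator may change at every step.

\begin{proposition}\label{prop:slow}
For all small $\eps>0$ there is a function on $\R^2$ with $L=1$ on which each of the following iterations, from a starting point with $\Delta\le6$, needs at least $\eps^{-2}/3$ steps to reach $\|\nabla f\|<\eps$:
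\begin{enumerate}
\item[(a)] iteration \eqref{eq:TPstep} on the fine level with $B=|H|$, and the same update with $B=H+|\lambda_{\min}(H)|I$ and any $\alpha_k>0$;
\item[(b)] iteration \eqref{eq:plain} with $B=|H|$ and $\sigma=0$, but with two alternating operators, each eligible for $\mu=1/4$ before and after its step.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eps\le1$ and
\[
f(v,z)=-\tfrac12v^2+\tfrac16(|v|-1)_+^3-\eps z+\tfrac16(z-1/\eps)_+^3.
\]
The Hessian is $1$-Lipschitz and $f\ge-6$. On the set $|v|\le1$, $z\le1/\eps$ we have $\nabla f=-(v,\eps)$ and $\nabla^2f=\operatorname{diag}(-1,0)$. We start in this set with $z=0$, where $f\le0$. It suffices to show that $|v|$ stays below $1$ and that each step increases $z$ by at most $3\eps$.

(a) Start at $v=0$. All matrices are diagonal, so $v$ remains zero. For $B=|H|$ we have $\alpha_k\ge s\ge2$, and for the shift $B=\operatorname{diag}(0,1)$. In both cases $z$ increases by at most $\eps$.

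(b) Use $R=a^T/\|a\|$, with $a=(1,1)$ at even steps and $a=(-1,2)$ at odd steps. The reduced Hessian is $-1/\|a\|^2$, so the step is $-\theta\langle a,\nabla f\rangle a$ with $\theta=(1+\alpha\|a\|^2)^{-1}$. Write $v=\eps\nu$. Two consecutive steps act by
\[
\nu'=\nu+\theta(\nu+1),\qquad\nu''=\nu'-\theta'(2-\nu').
\]
On $|\nu|\le1/4$, the factors $\theta$ and $\theta'$ are continuous in $\nu$ and tend to $1$ uniformly as $\eps\to0$. Thus $\nu''-\nu\to3\nu$ uniformly. By the intermediate value theorem, the map $\nu\mapsto\nu''$ has a fixed point $\nu_\eps$ with $\nu_\eps\to0$.

Start at $v=\eps\nu_\eps$. The gradient is then $2$-periodic, and its two values divided by $-\eps$ tend to $(0,1)$ and $(1,1)$. The ratios $\|R\nabla f\|/\|\nabla f\|$ before and after the two steps tend to $1/\sqrt2$, $1$, $1/\sqrt{10}$ and $2/\sqrt5$, all above $1/4$. The increments of $z$ are $(1+o(1))\eps$ and $(2+o(1))\eps$.
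\end{proof}

Finally, the classical test alone is not enough for operators that are not nested, even on convex quadratics.

\begin{proposition}\label{prop:zigzag}
Let $R^{(1)}=[1\ \ 0]$, $R^{(2)}=[0\ \ 1]$ and $\mu\le1/\sqrt2$. Consider any method that never increases $f$ and takes a coarse step whenever one of these operators is eligible. On convex functions, its number of iterations to reach $f-f^*\le\eps$ admits no bound in terms of $L,D,g_0,\mu$ and $\eps$ alone.
\end{proposition}

\begin{proof}
For $\kappa\ge1$ let $f(v,z)=\frac\kappa2(v-z)^2+\frac14(v+z)^2$ and $x_0=(1,1)$. The Hessian is constant, $f(x_0)=1$ and $g_0=D=\sqrt2$. One of the operators is always eligible, so each step changes one coordinate. Since $f\le1$ implies $|v-z|\le\sqrt{2/\kappa}$, each step has length at most $\sqrt{8/\kappa}$. To reach $f\le1/4$, the sum $v+z$ must fall from $2$ to at most $1$. This takes at least $\sqrt{\kappa/8}$ steps, and $\kappa$ is arbitrary.
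\end{proof}

\section{Conclusions}
Making the reduced Hessian positive semi-definite does not change the order of the worst-case complexity, provided the non-negative eigenvalues are left alone and the operator is held during a visit. The resulting multilevel method has the optimal order $(\mu\eps)^{-3/2}$ on non-convex problems and the rate $\mathcal O(\mu^{-3}k^{-2})$ on convex ones, and it discards no step. The non-convex guarantees concern first-order stationarity only, and the algorithms require upper bounds on $L$ and $\sigma$. They use no momentum, and we do not claim that the convex rate or the term in $\sigma$ is optimal.

\end{document}
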